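# Characterization of the worst-case utility loss for the mean–variance model with a drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Efficient frontier; Drawdown constraint; Complete market; Expected utility; Lower bound

**Abstract.** This paper determines how much an investor can gain by leaving the drawdown-constrained mean–variance frontier of a complete, arbitrage-free market with $m$ states. The investor has a smooth Inada utility on positive wealth and chooses both the floor and the target mean. We study the worst-case ratio of the optimal expected utility gain to the best gain on the frontier, both measured from the risk-free security. First, we prove that the ratio is bounded in $m$ if and only if the utility is bounded above. Then we show that it equals $N=\lfloor m/2\rfloor$ for logarithmic utility. For constant relative risk aversion $\gamma>1$ it equals $N\big(1-((\gamma-1)/\gamma^2)^{1/N}\big)$, up to an additive error of at most 5. Moreover, the ratio becomes infinite if the floor is removed or one security is missing. A numerical example closes the paper.

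## 1. Introduction

The model of Markowitz [1] reduces portfolio selection to the choice of a point on an efficient frontier. Alexander and Baptista [2] add a drawdown constraint, which places a floor under the return in each of finitely many states. Yao et al. [3] describe the resulting frontier in a complete market without arbitrage. They show that it is convex and made of finitely many hyperbolic and straight pieces, and they derive investment strategies from it.

An investor who follows these strategies gives up every portfolio that lies on none of the frontiers. It is natural to ask how large an improvement is forgone. The answer limits what any further analysis of the frontier can achieve for that investor.

Several authors study this question for the classical frontier. Levy and Markowitz [4], Pulley [5] and Kroll et al. [6] find small losses on historical data. Simaan [7] evaluates the loss for exponential utility in a parametric model. In the other direction, Hakansson [8] shows that mean–variance efficiency can conflict with capital growth, and Dybvig and Ingersoll [9] point out its difficulties in complete markets. Our problem differs from these in that the frontier has a floor and we seek matching bounds over all complete finite markets.

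The mathematically closest work is in information theory. The optimal growth of a power-utility bettor is a Rényi divergence [10]. Bhatt et al. [11], Pensia et al. [12] and Kazemi et al. [13] determine, up to constant factors, how much of a divergence survives quantization. Quantization to two values by a threshold corresponds to buying one digital option. For the Hellinger divergence, which corresponds to $\gamma=2$, the worst-case loss factor is then unbounded [12, Lemma 3.6]. A frontier portfolio contains a put option instead, and we show that its loss factor is bounded for each $\gamma>1$. Our summation of tails in Section 4.2 is a variant of the reverse Markov inequality in [12]. The lower bound in Section 4.3 starts from the equal-revenue distribution of monopoly pricing. Its new ingredient is a set of extra states that stop one put from profiting at several scales.

Let $\rho_m$ be the worst-case ratio of the optimal gain to the best frontier gain, as defined in Section 2, and let $N=\lfloor m/2\rfloor$. For smooth Inada utilities we obtain the following results.

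1. The ratio $\rho_m$ is bounded in $m$ exactly when the utility is bounded above. Otherwise $\rho_m\ge N$ (Theorem 1).
2. For logarithmic utility, $\rho_m=N$ (Theorem 2).
3. For constant relative risk aversion $\gamma>1$, we determine $\rho_m$ within an additive constant, uniformly in $m$ and $\gamma$. In particular, $\sup_m\rho_m=\ln\frac{\gamma^2}{\gamma-1}+O(1)$ (Theorem 3). The same formulas hold for continuously compounded certainty-equivalent excess returns (Theorem 4).
4. No finite bound holds without the floor, or without completeness (Theorem 5).

## 2. Notation, concepts and the model

There are finitely many states, each of positive probability, and a risk-free security with return $r_f$. We identify a portfolio of return $r_p$ with its discounted payoff $X=(1+r_p)/(1+r_f)$. The model of [2,3] is

$$\min\ \operatorname{Var}X\quad\text{over portfolios } X \text{ with } EX=\mu,\ X\ge d. \tag{1}$$

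Its efficient part is $\mu\ge1$. Let $\mathcal E$ be the set of strictly positive payoffs that solve (1) for some $\mu\ge1$ and some $d$.

Except in Theorem 5(b), the market is complete and arbitrage-free. It then has a state-price density $\xi>0$ with $E\xi=1$, and the portfolios are the payoffs with $E[\xi X]=1$. We exclude the trivial case $\xi\equiv1$.

A *utility* is a $C^2$ function $U:(0,\infty)\to\mathbb R$ with $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. We normalize it by $U(1)=0$ and $U'(1)=1$, so that $U(x)\le x-1$. Define

$$G^*=\sup_{\text{portfolios }X>0}EU(X),\qquad G=\sup_{X\in\mathcal E}EU(X),\qquad \rho_m=\sup\frac{G^*}{G}.$$

The last supremum is over all such markets with at most $m$ states, where $m\ge2$. The quotient $G/G^*$ is the index of Kroll et al. [6], with the risk-free security as baseline.

Put $I=(U')^{-1}$ and

$$\psi(z,x)=U(x)-z(x-1),\qquad \varphi(z)=\max_{x>0}\psi(z,x)=\psi(z,I(z)).$$

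As $x$ moves from $1$ to $I(z)$, the value $\psi(z,x)$ increases from $0$ to $\varphi(z)$. The function $\varphi$ is strictly convex and $C^2$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi(z)\le z$ for $z\ge1$. Every positive portfolio satisfies

$$EU(X)=E\psi(y\xi,X)\le E\varphi(y\xi)\qquad(y>0). \tag{2}$$

A *hinge* is a function $h(z)=d+B(1-z/k)^+$ on $(0,\infty)$ with $d,k>0$ and $B\ge0$. Equivalently, it is the maximum of a positive constant and a nonincreasing affine function. Hinges are preserved by positive scaling of the argument or of the value. The next lemma is the finite-state form of a known fact (see [14]).

**Lemma 1.** *$\mathcal E$ consists of the payoffs $h(\xi)$ with $h$ a hinge and $E[\xi h(\xi)]=1$.*

**Proof.** Problem (1) is convex with linear constraints, so the Kuhn–Tucker conditions are necessary and sufficient. They say that $X=\max\{d,a-b\xi\}$ for some real $a,b$. Also $\mu-1=-\operatorname{Cov}(\xi,X)$. Thus $b\ge0$ gives $\mu\ge1$, while $b<0$ gives $\mu<1$ unless $X$ is constant. If $X>0$, we may replace $d$ by $\min X$. □

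In particular $G>0$, since $1+b(E\xi^2-\xi)$ has positive gain for small $b>0$. Our lower bounds for complete markets use one likely state and several rare ones.

**Lemma 2.** *Let $\nu\ne0$ be a finite measure carried by at most $m-1$ points of $(0,\infty)\setminus\{1\}$. Let $g(\nu)$ be the supremum of $\int\psi(z,h(z))\,d\nu$ over hinges with $h(1)=1$. Then $\rho_m\ge\int\varphi\,d\nu\,/\,g(\nu)$.*

**Proof.** Let $\nu$ have mass $\nu_i$ at $z_i$. For small $\delta>0$, let $Z=z_i$ in state $i$, of probability $\delta\nu_i$. Let $Z=1$ in state $0$, which has the remaining probability $p_0$. Put $\xi=Z/EZ$. By (2),

$$EU(X)=p_0\psi(1,X_0)+\delta\sum_i\nu_i\psi(z_i,X_i). \tag{3}$$

If $X_i=I(z_i)$ for $i\ge1$, the budget gives $X_0=1+O(\delta)$. Hence $G^*\ge\delta\int\varphi\,d\nu-O(\delta^2)$.

Next choose $X\in\mathcal E$ with $EU(X)\ge\max\{0,G-\delta^2\}$, and let $\delta\to0$. Since $\psi(1,\cdot)\le0$ and $\psi(z_i,\cdot)\le\varphi(z_i)$, equation (3) shows that $X_0\to1$ and that each $\psi(z_i,X_i)$ is bounded below. So the $X_i$ are bounded above. If $U(0+)=-\infty$, they are also bounded away from zero. Otherwise $U$ extends continuously to zero. In both cases

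$$\psi(z_i,X_i)-\psi(z_i,X_i/X_0)\to0.$$

Since $X/X_0=h(Z)$ for a hinge with $h(1)=1$, we get $\limsup G/\delta\le g(\nu)$. □

We will also use the following observation. On $(0,1]$, every hinge with $h(1)=1$ can be written as

$$h(z)=1+B(1-z/k)^+,\qquad B\ge0,\quad 0<k\le1. \tag{4}$$

## 3. A necessary and sufficient condition for bounded loss

**Theorem 1.** *If $U$ is bounded above, then $\sup_m\rho_m<\infty$. If $U$ is unbounded above, then $\rho_m\ge N=\lfloor m/2\rfloor$.*

**Proof.** Suppose that $U$ is bounded above. As in robust testing (compare [15]), we use a bounded function of the likelihood ratio. Put

$$\zeta=\min\{\xi,2\},\qquad \kappa=E[(\xi-1)(\zeta-1)]=E[\xi\zeta]-E\zeta\in(0,2].$$

The function $\varphi$ is bounded on $(0,2]$, vanishes to second order at $1$, and is at most $z$ for $z\ge 2$. Hence $\varphi(z)\le C_1(z-1)(\min\{z,2\}-1)$, with $C_1$ depending only on $U$. By (2), $G^*\le C_1\kappa$.

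Let $C_2\ge2$ bound $|U''|$ on $[1/2,3/2]$, and put $b=1/(3C_2)$. The payoff $X=1+b(E[\xi\zeta]-\zeta)$ belongs to $\mathcal E$ and takes values in $[1/2,3/2]$. We have $EX-1=b\kappa$ and $\operatorname{Var}\zeta\le E(\zeta-1)^2\le\kappa$. Thus $E(X-1)^2\le3b^2\kappa$, and

$$G\ge b\kappa-\tfrac32C_2b^2\kappa=\kappa/(6C_2).$$

This proves $\rho_m\le6C_1C_2$.

Now suppose that $U$ is unbounded above, so that $\varphi(0+)=\infty$. Fix $\eta>0$. We choose $1>z_1>\dots>z_N>0$ and put

$$a_j=1/\varphi(z_j),\qquad b_j=\eta/\varphi(z_j/4).$$

Each $z_{j+1}$ is taken so small that $Na_{j+1}\le b_jz_j/8$. Let $\nu$ have a *main atom* of mass $a_j$ at $z_j$ for $j\le N$, and a *guard atom* of mass $b_j$ at $z_j/2$ for $j<N$. There are at most $m-1$ atoms, and $\int\varphi\,d\nu\ge N$.

Take $h$ as in (4). Each main atom contributes at most $1$ to $\int\psi(z,h(z))\,d\nu$, and each guard at most $\eta$. Main atoms with $z_i\ge k$ contribute zero. Let $j$ be the first index with $z_j<k$, if there is one. If $j<N$, the later main atoms contribute at most $Na_{j+1}B$ in total. But $x=h(z_j/2)\ge1+B/2$, so guard $j$ contributes

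$$b_j\psi(z_j/2,x)=b_j\psi(z_j/4,x)-b_jz_j(x-1)/4\le\eta-b_jz_jB/8.$$

The negative term cancels the later main atoms. Hence $g(\nu)\le1+N\eta$. Apply Lemma 2 and let $\eta\to0$. □

## 4. The worst-case loss under constant relative risk aversion

In this section $U(x)=(1-x^{1-\gamma})/(\gamma-1)$ with $\gamma>1$, or $U(x)=\ln x$ with $\gamma=1$. Put $\alpha=1/\gamma$ and $\beta=1-\alpha$, so that $I(z)=z^{-\alpha}$. For any positive payoff define

$$F(X)=\ln U^{-1}(EU(X))-\ln E[\xi X].$$

This quantity is invariant under scaling of $X$. For a portfolio it is the continuously compounded certainty-equivalent excess return.

By (2), the optimal portfolio is proportional to $X^*=\xi^{-\alpha}$. Put $F^*=F(X^*)$ and $F_{\mathcal E}=\sup_hF(h(\xi))$, where $h$ ranges over hinges. Then $G^*=U(e^{F^*})$ and $G=U(e^{F_{\mathcal E}})$. The function $t\mapsto U(e^t)$ is concave and increasing and vanishes at zero. Therefore

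$$G^*/G\le F^*/F_{\mathcal E}. \tag{5}$$

### 4.1. The exact ratio for logarithmic utility

**Theorem 2.** *For $\gamma\ge1$, every complete arbitrage-free market with at most $m$ states satisfies $F^*\le NF_{\mathcal E}$. Hence $\rho_m\le N$, with equality for $\gamma=1$.*

**Proof.** Choose positive numbers $z_1<\dots<z_{2N+1}$ that include all values of $\xi$, and put $x_i=z_i^{-\alpha}$. Let $Y_j$ be $X^*$ truncated to the interval $[x_{2j+1},x_{2j-1}]$. Then $\prod_{j=1}^NY_j$ is a constant multiple of $X^*$. All $Y_j$ are nonincreasing in $\xi$, so Chebyshev's association inequality gives

$$E\Big[\xi\prod_jY_j\Big]\ge\prod_jE[\xi Y_j],\qquad E\prod_jY_j^{1-\gamma}\ge\prod_jEY_j^{1-\gamma}.$$

It follows that $F^*\le\sum_jF(Y_j)$. For $\gamma=1$, additivity of $E\ln$ replaces the second inequality. It remains to prove $F(Y_j)\le F_{\mathcal E}$.

Let $\ell$ be the affine function that agrees with $z^{-\alpha}$ at $z_{2j-1}$ and $z_{2j}$. Let $h=\max\{\ell,x_{2j+1}\}$ and $D=h(\xi)-Y_j$. By convexity, $\ell\le z^{-\alpha}$ outside $(z_{2j-1},z_{2j})$. So $D=0$ when $\xi\ge z_{2j-1}$, and $D=\ell(\xi)-x_{2j-1}\ge0$ otherwise.

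For $0\le s\le1$ put $X_s=Y_j+sD$ and $W=(X^*/X_s)^\gamma$. Let the subscript $s$ on an expectation or covariance refer to the probability with density proportional to $\xi X_s$. Then

$$\frac{d}{ds}F(X_s)=\frac{E[X_s^{-\gamma}D]}{EX_s^{1-\gamma}}-\frac{E[\xi D]}{E[\xi X_s]}=\frac{\operatorname{Cov}_s(W,D/X_s)}{E_sW}.$$

The variable $D/X_s=D/(x_{2j-1}+sD)$ is nonincreasing in $\xi$. We claim the same for $X^*/X_s$. This ratio equals $1$ at $z_{2j-1},z_{2j},z_{2j+1}$ and decreases afterwards. On $(0,z_{2j-1}]$ it is a convex function divided by a positive affine function, so it is quasiconvex. It attains its minimum $1$ on that interval at the right endpoint, so it is nonincreasing there too.

The covariance is therefore nonnegative, and $F(Y_j)\le F(h(\xi))\le F_{\mathcal E}$. The assertions about $\rho_m$ follow from (5) and Theorem 1. □

### 4.2. An upper bound for $\gamma>1$

For the rest of Section 4, let $\gamma>1$ and put

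$$\Lambda=\ln\frac1{\alpha\beta}=\ln\frac{\gamma^2}{\gamma-1},\qquad \Phi(N,\Lambda)=N(1-e^{-\Lambda/N})\le\min\{N,\Lambda\}.$$

With $x=\Lambda/N$, the partial derivatives of $\Phi$ are $1-(1+x)e^{-x}$ and $e^{-x}$. They are nonnegative and their sum is at most $1$.

Here $\varphi(z)=(\alpha+\beta z-z^\beta)/\beta$. The function $v(z)=\varphi(z)/\max\{1,z\}$ increases as $z$ moves away from $1$. It is at most $\alpha/\beta$ on $(0,1]$ and at most $1$ on $[1,\infty)$.

Fix a market. Let $\pi$ be the law of $\xi$ weighted by $\max\{1,z\}$, and define

$$H=E\varphi(\xi)=\int v\,d\pi,\qquad g=\sup_{\text{hinges }h}E\psi(\xi,h(\xi)).$$

The inequalities $U(x)\le\ln x\le x-1$ give $F(X)\ge E\psi(\xi,X)$. Thus $F_{\mathcal E}\ge g$. We bound $H$ in terms of $g$, treating small and large values of $v$ separately.

**Lemma 3.** $\int\min\{v,\alpha\}\,d\pi\le3g$.

**Proof.** Take $h(z)=1+\alpha y$ with $y=1-\min\{z,3/2\}$, and write $\psi=\psi(z,h(z))$. It suffices to show

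$$3\psi/\alpha\ge\min\{\varphi(z)/\alpha,\ \max\{1,z\}\}.$$

Bernoulli's inequality gives $1-t\le U'(1+\alpha t)\le1/(1+t)$ for $t>-1$. Hence $U(1+\alpha y)/\alpha$ is at least $y-y^2/2$ for $y\ge0$, and at least $\ln(1+y)$ for $y\le0$.

From $\varphi''(z)=\alpha z^{-1-\alpha}$ we get $\varphi/\alpha\le z-1-\ln z$ for $z\le1$, and $\varphi/\alpha\le z\ln z-z+1\le(z-1)^2/2$ for $z\ge1$. We also use the increasing function

$$R(t)=\frac{-t-\ln(1-t)}{t^2},\qquad 0<t<1.$$

* If $z<1$, then $3\psi/\alpha\ge3y^2/2$. For $y\ge5/6$ this exceeds $1$. For $y\le5/6$ it exceeds $y^2R(y)\ge\varphi/\alpha$, because $R(5/6)<3/2$.
* If $1\le z\le3/2$, then $\psi/\alpha\ge(z-1)^2(1-R(1/2))\ge(z-1)^2/6$.
* If $z\ge3/2$, then $3\psi/\alpha\ge3z/2-3\ln2$. This exceeds $z$ for $z\ge5$. It exceeds the convex function $z\ln z-z+1$ at $z=3/2$ and at $z=5$, hence also between them. □

**Lemma 4.** *List the values of $\xi$ on one side of $1$ as $z_1,z_2,\dots$, moving away from $1$. If their number is odd, append a further point of mass zero. Put $v_i=v(z_i)$ and $\pi_i=\pi(\{z_i\})$. For every $i$ except the last,*

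$$\pi_iv_i+v_{i+1}\sum_{l>i}\pi_l\le g. \tag{6}$$

**Proof.** Put $x=z_{i+1}^{-\alpha}$. On the side below $1$, let $\ell$ be the affine function agreeing with $z^{-\alpha}$ at $z_i$ and $z_{i+1}$, and take $h=\max\{1,\ell\}$. At every value $z$ of $\xi$, the number $h(z)$ lies between $1$ and $z^{-\alpha}$. So $\psi(z,h(z))\ge0$. At $z_i$ it equals $v_i$. For $z\le z_{i+1}$ we have $x\le h(z)\le z^{-\alpha}$, and so $\psi(z,h(z))\ge\psi(z,x)\ge v_{i+1}$. Taking expectations gives (6).

On the side above $1$, let $\ell$ agree with $z^{-\alpha}$ at $1$ and $z_i$, and take $h=\max\{x,\ell\}$. For $z\le z_i$, the number $h(z)$ lies between $1$ and $z^{-\alpha}$, and it equals $z^{-\alpha}$ at $z_i$. For $z\ge z_{i+1}$ we have $h(z)=x<1$, and so $\psi(z,x)/z=U(x)/z+1-x\ge v_{i+1}$. Again (6) follows. □

**Proposition 1.** *With $K=3+\Phi(N+1,\Lambda)$, we have $H\le Kg$ and $\rho_m\le K+1$.*

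**Proof.** On each side of $1$ put $w_0=\alpha$ and $w_j=\max\{\alpha,v_{2j}\}$. Then

$$\sum_l\pi_l(v_l-\alpha)^+=\sum_jT_j,\qquad T_j=\sum_{l\ge2j-1}\pi_l\big(\min\{v_l,w_j\}-w_{j-1}\big)^+.$$

If $w_j=w_{j-1}$, then $T_j=0$. Otherwise $w_j=v_{2j}$, and $(t-w_{j-1})^+\le t(1-w_{j-1}/w_j)$ for $0\le t\le w_j$. So (6) gives, in both cases,

$$T_j\le(1-e^{-\lambda_j})g,\qquad\lambda_j=\ln(w_j/w_{j-1}).$$

The two sides have at most $N+1$ terms together. The $\lambda_j$ sum to at most $\ln(1/\beta)$ below $1$ and at most $\ln(1/\alpha)$ above $1$. By concavity, all the $T_j$ sum to at most $\Phi(N+1,\Lambda)g$. With Lemma 3 this gives $H\le Kg$.

Put $x=\beta H/\alpha$. By (2) and $\sup U=\alpha/\beta$, we have $G^*\le(\alpha/\beta)\min\{x,1\}$. On the other hand,

$$G\ge U(e^{H/K})=\frac\alpha\beta(1-e^{-x/K})\ge\frac\alpha\beta\cdot\frac{x}{K+x}.$$

Hence $G^*/G\le K+1$. □

### 4.3. A matching lower bound

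Put $\varepsilon=\min\{\alpha,\beta\}$ and $\sigma=1-\varepsilon$. We use cheap states when $\gamma\le2$ and expensive states when $\gamma>2$. For $t\ge0$ and a hinge with $h(1)=1$, define

$$z(t)=\begin{cases}e^{-t},&\gamma\le2,\\ e^{t},&\gamma>2,\end{cases}\qquad u(t)=\gamma\,|\ln h(z(t))|.$$

The function $u$ is nondecreasing. In both cases, substitution gives

$$\frac{\psi(z(t),h(z(t)))}{\max\{1,z(t)\}}=\alpha\chi(t,u(t)),\qquad v(z(t))=\alpha\chi(t,t),$$

where

$$\chi(t,u)=\frac{1-e^{-\varepsilon u}}{\varepsilon}-e^{-t}\,\frac{e^{\sigma u}-1}{\sigma}. \tag{7}$$

**Lemma 5.** *For each such hinge there is $\tau\ge0$ such that*

1. *$u(t)\le e^{1+t-s}u(s)$ whenever $0\le t\le s\le\tau$;*
2. *$u(t)\le u(s)+1$ whenever $t\ge0$ and $s\ge\tau$.*

**Proof.** For $\gamma\le2$, use (4) and take $\tau=1-\ln k$. If $t\le\tau-1$, then $u(t)=0$. Otherwise $1+t-s\ge0$ in part 1, and monotonicity applies. For $s\ge\tau$ we have $h(z(s))\ge(1-1/e)\sup h$. Thus $u(t)-u(s)\le-2\ln(1-1/e)<1$.

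For $\gamma>2$, write $h(z)=d+B(1-z/k)^+$ and take $\tau=\max\{0,\ln k\}$. Part 2 holds because $u$ is constant beyond $\tau$. On $[0,\tau]$ we have $1-h(e^t)=(B/k)(e^t-1)$, so $1-h(e^t)\le e^{t-s}(1-h(e^s))$. Part 1 follows because $y\mapsto-\ln(1-y)$ is increasing and convex and vanishes at zero. □

**Proposition 2.** $\rho_m\ge\Phi(N,\Lambda)-5$.

**Proof.** We may assume $N\ge3$ and $\varepsilon<1/32$, since otherwise $\Phi(N,\Lambda)<5$. Put $\Lambda'=-\ln(32\varepsilon)>0$. Then $\Lambda-\Lambda'=\ln(32/\sigma)<3.5$. The bounds on the derivatives of $\Phi$ give

$$\Phi(N-2,\Lambda')\ge\Phi(N,\Lambda)-3.5. \tag{8}$$

*Step 1: the measure.* Let $V_1<\dots<V_{N-1}$ be the geometric progression from $32$ to $1/\varepsilon$. Place masses on these points so that $[V_i,\infty)$ has mass $1/V_i$. This measure has total mass $1/32$ and first moment $1+\Phi(N-2,\Lambda')$.

Round its atoms down to integers and merge equal ones. We obtain integers $32=w_1<\dots<w_r\le1/\varepsilon$, with $r\le N-1$, and masses $a_j$ such that

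$$\sum_{i\ge j}a_i\le\frac1{w_j},\qquad\sum_ja_jw_j\ge\Phi(N-2,\Lambda')+\frac{31}{32}. \tag{9}$$

Put $\eta_j=w_j^{-2}$, $\eta_0=\eta_1$, and

$$t_j=(1-\eta_{j-1})w_j-8\ln w_j,\qquad s_j=t_j+4\ln w_j,\qquad b_j=w_j^{-4}.$$

Then $t_1>0$, and

$$t_{j+1}-t_j\ge(w_{j+1}-w_j)(1-\eta_j-8/w_j)>\ln2. \tag{10}$$

Place a main atom of mass $a_j$ at $t_j$ and a guard atom of mass $b_j$ at $s_j$. Map these atoms by $t\mapsto z(t)$, divide their masses by $\max\{1,z\}$, and call the result $\nu$. It has at most $m-1$ atoms, and

$$\frac1\alpha\int\psi(z,h(z))\,d\nu=\sum_j\big[a_j\chi(t_j,u(t_j))+b_j\chi(s_j,u(s_j))\big]. \tag{11}$$

*Step 2: for every hinge with $h(1)=1$, the sum (11) is at most $1/\sigma$.* For $M\ge b>0$ and $s\ge0$, maximizing over $u\ge0$ gives

$$Mu-be^{-s}\frac{e^{\sigma u}-1}{\sigma}\le\frac M\sigma\Big(s+\ln\frac Mb\Big). \tag{12}$$

Let $J$ be the number of indices with $s_j\le\tau$. We bound the first term of (7) by $u$. We discard its second term except at guards $J$ and $J+1$.

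Suppose $J\ge1$. Lemma 5(1), the identity $b_ie^{s_i}=e^{t_i}$ and (10) give

$$\sum_{i\le J}\big[a_iu(t_i)+b_iu(s_i)\big]\le2e\,u(s_J)\sum_{i\le J}e^{t_i-s_J}\le11b_Ju(s_J).$$

By (12), the indices $i\le J$ contribute at most

$$11b_J(s_J+\ln11)/\sigma\le11w_J^{-3}/\sigma\le\eta_J/\sigma.$$

The bound $\eta_J/\sigma$ also holds for the empty sum when $J=0$.

Suppose $J<r$, and put $j=J+1$ and $w=w_j$. The masses $a_i$ and $b_i$ with $i\ge j$ sum to at most

$$\frac1w+\sum_{l\ge w}l^{-4}\le M:=\frac1{w-1}.$$

By Lemma 5(2) and (12), these indices contribute at most

$$\frac M\sigma\Big(1+s_j+\ln\frac M{b_j}\Big)=\frac{(1-\eta_J)w+1-\ln(w-1)}{\sigma(w-1)}\le\frac{1-\eta_J}\sigma.$$

Adding the two groups gives $g(\nu)\le\alpha/\sigma$.

*Step 3: the optimum.* From (7), $\chi(t,t)\ge t-\varepsilon t^2/2-2$. Integrating the tail bound in (9) gives

$$\sum_ja_j\ln w_j\le\frac{1+\ln32}{32},\qquad\sum_ja_jw_j^2\le\frac2\varepsilon.$$

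Also $\sum_ja_j=1/32$ and $\sum_ja_jw_j\eta_{j-1}\le\sum_j\eta_{j-1}<0.034$. Keeping only the main atoms, we obtain

$$\frac1\alpha\int\varphi\,d\nu\ge\sum_ja_jw_j-0.034-\frac{1+\ln32}4-1-\frac1{16}\ge\Phi(N,\Lambda)-4.75,$$

where the last step uses (8) and (9). Lemma 2 now gives

$$\rho_m\ge\sigma\big(\Phi(N,\Lambda)-4.75\big)\ge\Phi(N,\Lambda)-4.75-\varepsilon\Lambda.$$

Finally, $\varepsilon\Lambda\le\varepsilon\ln(2/\varepsilon)<1/4$. □

### 4.4. The formula for the ratio

**Theorem 3.** *For constant relative risk aversion $\gamma>1$, every $m\ge2$ and $N=\lfloor m/2\rfloor$,*

$$\left|\rho_m-N\left(1-\Big(\frac{\gamma-1}{\gamma^2}\Big)^{1/N}\right)\right|\le5.$$

*Moreover,*

$$\ln\frac{\gamma^2}{\gamma-1}-5\ \le\ \sup_m\rho_m\ \le\ \ln\frac{\gamma^2}{\gamma-1}+4.$$

**Proof.** Combine Propositions 1 and 2. We have $\Phi(N+1,\Lambda)\le\min\{\Phi(N,\Lambda)+1,\Lambda\}$, and $\Phi(N,\Lambda)\to\Lambda$ as $N\to\infty$. □

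A bounded utility saturates in very favorable markets, while the certainty equivalent does not. The next result shows that the formula does not depend on this saturation.

**Theorem 4.** *For $\gamma>1$, let $\tilde\rho_m$ be the supremum of $F^*/F_{\mathcal E}$ over the markets in the definition of $\rho_m$. Then*

$$\Phi(N,\Lambda)-5\le\tilde\rho_m\le\Phi(N,\Lambda)+17.$$

**Proof.** The lower bound follows from (5) and Proposition 2. For the upper bound put $A=E\xi^\beta=1-\beta H$, so that $\beta F^*=-\ln A$.

Suppose first that $A\ge1/16$. Put $x=\beta H$ and $\theta=\beta g$. On each side of $1$, the measure $\pi$ has mass at most $1$, and (6) shows that $\{\beta v\ge y\}$ has mass at most $\theta/y$. Since $\beta v\le1$, for $\theta\le1$ we get

$$x\le2\int_0^1\min\{1,\theta/y\}\,dy=2\theta(1-\ln\theta).$$

Hence $x^2\le16\theta/e$, and this is trivially true for $\theta>1$ as well. As $R(15/16)<2.1$, we have $-\ln(1-x)\le x+2.1x^2$. Proposition 1 now gives

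$$F^*\le H+13g\le(\Phi(N,\Lambda)+17)F_{\mathcal E}.$$

Suppose next that $A<1/16$. Put

$$c=A^{1/(2\beta)},\qquad k=(c/A)^\gamma,\qquad Y=(1-\xi/k)^+,\qquad X=c+(1-c)Y.$$

Then $E[\xi Y]\le k^\alpha A=c$ and $E(1-Y)\le k^{-\beta}A=c^{\gamma-1}$. So $E[\xi X]\le2c$. By convexity, $EX^{1-\gamma}\le1+c^{1-\gamma}E(1-Y)\le2$. Consequently

$$\beta F_{\mathcal E}\ge-\tfrac12\ln A-\ln2\ge-\tfrac14\ln A,$$

which gives $F^*\le4F_{\mathcal E}$. □

## 5. The roles of the floor and of completeness

**Theorem 5.** *Let $U$ be any utility in the sense of Section 2.*

(a) *If the constraint $X\ge d$ is deleted from (1), then $G^*/G$ is unbounded over complete arbitrage-free markets with three states.*

(b) *If the constraint is kept, then $G^*/G$ is unbounded over arbitrage-free markets with four states and three linearly independent securities, one of them risk-free.*

**Proof.** (a) Without the floor, the efficient payoffs are nonincreasing affine functions of $\xi$. The proof of Lemma 2 applies to those that are positive in all states.

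For $M>1$, let $\nu$ have mass $1$ at $1/2$ and mass $M^{-2}$ at $M$. If $h$ is affine with $h(1)=1$ and $h(M)>0$, then $h(1/2)-1\le1/(2M-2)$. Therefore

$$\int\psi(z,h(z))\,d\nu\le\frac1{2M-2}+\frac1M,\qquad\int\varphi\,d\nu\ge\varphi(1/2).$$

Let $M\to\infty$.

(b) For $M\ge10$, take probabilities $p_3=M^{-4}$, $p_4=2/M$ and $p_1=p_2=(1-p_3-p_4)/2$. Let the risky securities have discounted payoffs $1+Y/2$ and $1+Y'/2$, where

$$Y=(2,-1,M^3,0),\qquad Y'=(-1,-1,0,M).$$

State prices proportional to $(1,3,M^{-3},4/M)$ exclude arbitrage. Also $0<EY\le EY'$.

Let $X=1+aY+bY'\in\mathcal E$. We claim that $a\le2b$. If $a\le0$, then $EX\ge1$ gives $b\ge0$, and the claim holds.

If $a>0$, put $c=(EX-1)/EY'$, so that $0\le c\le a+b$. The portfolio $1+cY'$ has the same mean as $X$. Its minimum is $1-c\ge X_2$, so it respects the same floor. Optimality of $X$ gives

$$a^2M^2\le E(X-1)^2\le c^2E(Y')^2\le c^2(2M+1).$$

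Thus $a\le c/2$, and $b\ge c-a\ge a$. This proves the claim.

It follows that $U(X_1)+U(X_2)\le a-2b\le0$. Positivity and the budget give $X_3\le5M^3$ and $X_4\le2M$. Hence

$$G\le5/M+2U(2M)/M\to0\qquad(M\to\infty).$$

On the other hand, $U(1+2a)+U(1-a)>0$ for a small fixed $a>0$. The portfolio $1+aY$ therefore keeps $G^*$ bounded away from zero. □

## 6. A numerical example

Let $\gamma=2$. Then $\varphi(z)=(1-\sqrt z)^2$ and $G^*=1-(E\sqrt\xi)^2=1-(1-H/2)^2$. The portfolio proportional to a positive payoff $X$ gains $1-E[1/X]\,E[\xi X]$.

Take $\xi=(1/4,1,4,100)$ with probabilities $(0.4,0.532,0.067,0.001)$. Here $G^*\approx0.2326$. The frontier portfolio proportional to $(2,1,1/2,1/2)$ has floor $d\approx0.546$. It gains $1-0.868\times0.916\approx0.2049$, which is 88% of the optimum. Without a floor, the efficient portfolios are $1+b(11.629-\xi)$. Positivity forces $b<1/88.371$, so their gain is at most $10.629b<0.121$.

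For $\gamma=2$ there is also one rule that works in every complete market. Take $h(z)=\max\{2/3,(3-z)/2\}$. For $z\le5/3$,

$$\psi(z,h(z))=\varphi(z)\frac{(1+\sqrt z)^2(2-z)}{2(3-z)}\ge\frac{\varphi(z)}3,$$

because $3(1+z)(2-z)-2(3-z)=z(5-3z)\ge0$. For $z\ge5/3$ we have $\psi(z,h(z))=z/3-1/2\ge\varphi(z)/3$. Thus $E[1/h(\xi)]+E[\xi h(\xi)]\le2-H/3$. By the arithmetic–geometric mean inequality, the portfolio proportional to $h(\xi)$ gains at least $1-(1-H/6)^2\ge G^*/3$. So $\rho_m\le3$ for all $m$ when $\gamma=2$.

## 7. Conclusion

In a complete market with $m$ states, a logarithmic investor can improve on the frontier portfolios of [3] by a factor arbitrarily close to $\lfloor m/2\rfloor$, and by no more. For constant relative risk aversion $\gamma>1$, the worst factor over all $m$ is $\ln(\gamma^2/(\gamma-1))+O(1)$.

The upper bounds require that the investor may choose the floor. The lower bounds use rare states with extreme price-to-probability ratios, so they do not conflict with the small empirical losses in [4–7]. We have not determined the exact ratio for moderate $\gamma>1$, where the additive constant dominates the formula. For $0<\gamma<1$ we have proved only the lower bound $\lfloor m/2\rfloor$.
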